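\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remm}{Remark}
\newenvironment{remark}{\begin{remm}\rm}{\hfill$\circ$\end{remm}}

\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dz}{dz}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sign}{sign}
\def\Q{\mathbb{Q}}
\def\E{\mathbb{E}}
\def\ii{\mathrm{i}}
\def\ee{\mathrm{e}}
\def\mg{\mathfrak{m}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cX{\mathcal{X}}

\begin{document}

\title{Robust dynamic anti-windup:\\ worst-case exponents for order and sample complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the robust synthesis of linear anti-windup filters of unrestricted order. The $\mathcal L_2$ gain is certified by the generalized sector condition, with a common diagonal multiplier and parameter-dependent quadratic Lyapunov functions. We assume uniformly smooth frequency responses and strict robust feasibility. When the performance output weighs the saturation excess and the anti-windup signal, we prove that a fixed bank of $O(\eta^{-1/2}\ln^2(1/\eta))$ first-order lags comes within $\eta$ of the best squared gain certified for a filter of any order. One convex scenario program reaches this level on all plants outside a set of probability $\epsilon$. For fixed constants in the assumptions, filter dimensions and confidence, it uses $O(\epsilon^{-1}\eta^{-1/2}\ln^2(1/\eta))$ scenarios, whatever the plant order and the number of uncertain parameters. For global gains, a Laguerre bank removes the logarithms. Without the weights, and against designs of bounded norm, $\eta^{-1/2}$ is replaced by $\eta^{-1}$.

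Both exponents are optimal in the worst case, for the order and for the number of scenarios. The lower bounds hold for the true global gain of second-order loops with one saturated input, and for every rule that designs a stable linear filter from samples.
\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{inear} anti-windup compensators are filters that are driven by the saturation excess and correct a given linear controller. For a known plant, the question of their order is settled: with quadratic certificates, a filter of the order of the plant does as well as any other, and it is found by convex optimization. This holds for global \cite{Grimm} and for regional \cite{Hu08} performance. For uncertain plants there are several constructions based on norm bounds or linear fractional models of the uncertainty, see for instance \cite{Turner,Ferreres}.

Randomized methods avoid such models. The scenario approach \cite{CC06,CG08} imposes the design constraints on sampled plants, and needs a number of samples proportional to the number of design variables. Building on \cite{Oishi}, Formentin, Dabbene, Tempo, Zaccarian and Savaresi \cite{FDTZS} observed that each sample may have its own Lyapunov certificate at no statistical cost. Their \emph{scenario with certificates} (SwC) method designs static anti-windup gains. They remark that plant-order dynamic compensators seem to require conservative relaxations.

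Two questions therefore remain. What replaces the plant-order theorem when the plant is uncertain? And how many scenarios are needed to compete with all dynamic compensators, given that these have infinitely many design variables?

Convexity is not the obstacle once the order is left free. The filter enters the linear part of the loop affinely \cite{Ferreres}, and the synthesis is convex when the filter dynamics are fixed \cite{Biannic}. Expansions in a fixed basis are classical in convex controller design \cite{Boyd,Scherer}. However, error bounds such as those in \cite{Fisher} involve the poles or the decay rate of the optimal solution, which are not known here. Bounds from statistical learning \cite{Vidyasagar} apply after an order has been chosen. We know of no earlier result that determines the order or the sample size needed to approach the robust anti-windup optimum.

We answer both questions for the $\mathcal L_2$ gain problem of \cite{FDTZS}, in which the disturbance has norm at most $s\in(0,\infty]$. The benchmark is the best squared gain that the conditions of \cite{FDTZS} certify robustly for a filter of any order. We assume uniformly smooth frequency responses and one strictly feasible robust design. The table shows how the order, and the product of the sample size and the violation probability, depend on the tolerance $\eta$.
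\begin{center}
\begin{tabular}{l||c|c|c}
 & upper bound, any $s$ & upper bound, $s=\infty$ & lower bound, $s=\infty$\\ \hline
excess and anti-windup signal weighted & $\eta^{-1/2}\ln^2(1/\eta)$ & $\eta^{-1/2}$ & $\eta^{-1/2}$\\
no weights, benchmark of bounded norm & $\eta^{-1}\ln^2(1/\eta)$ & $\eta^{-1}$ & $\eta^{-1}/\ln(1/\eta)$
\end{tabular}
\end{center}
The first lower bound also holds for large finite $s$. The second uses a filter with $O(\ln^3(1/\eta))$ outputs.

The first part of the paper (Sections~\ref{sec:cert} and~\ref{sec:design}) proves the upper bounds. We run a compensator at a random speed close to one and average the results. If the speed has standard deviation $h$, the averaged filter is close to one of order about $1/h$. The certificates can be averaged too, but they then refer to a plant with a perturbed speed, which causes an error of order $h$. This error is proportional to the fluctuation of the anti-windup signal. When that signal is weighted, the gap in Jensen's inequality absorbs it, and only $h^2$ remains. The remaining tools are classical: the required supply of Willems \cite{Willems}, Jackson kernels \cite{DeVore}, and rational approximation with geometrically spaced nodes, which goes back to Newman \cite{Newman}.

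The second part (Section~\ref{sec:examples}) proves the lower bounds by explicit examples. They also show that, under uncertainty, filters of any fixed order can miss the optimum by an arbitrarily large factor.

\subsection*{Notation}
\begin{itemize}
\item The Laplace variable is $\lambda$, and $\zeta=(1-\lambda)/(1+\lambda)$.
\item \emph{Stable} means proper and real rational with poles in $\re\lambda<0$, and $\|\cdot\|_\infty$ is the $\mathcal H_\infty$ norm.
\item $\|\cdot\|_2$ and $\|\cdot\|_T$ are the $\mathcal L_2$ norms on $[0,\infty)$ and $[0,T]$, and $|\cdot|$ is the Euclidean norm.
\item $(a,b)$ is the stacked vector, $\He(Z)=Z+Z^T$, and $Z_{[k]}$ is row $k$ of $Z$.
\item $C$ is an absolute constant that may change from line to line.
\end{itemize}

\section{Certificates of unrestricted order}\label{sec:cert}

\subsection{The scenario approach}

We use the following result of \cite{CG08}, combined with the sample size estimate of \cite{Alamo}.

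\begin{proposition}\label{prop:scenario}
Consider the minimization of a linear cost over a closed convex subset of $\mathbb R^{n+1}$, subject to closed convex constraints indexed by a random parameter $q$. Suppose that, for every finite set of constraints, the feasible set has nonempty interior and the minimizer exists and is unique. Let $\epsilon,\delta\in(0,1)$ and draw $N\ge(2/\epsilon)(n+\ln(1/\delta))$ independent constraints. With probability at least $1-\delta$, the resulting minimizer violates a new constraint with probability at most $\epsilon$.
\end{proposition}

\subsection{Dynamic compensators and their margins}

Consider the uncertain loop
\begin{equation}\label{eq:loop}
\dot x=A_{cl}(q)x+B_{cl}(q)(d,v,w),\qquad
(u,z)=C_{cl}(q)x+D_{cl}(q)(d,v,w),
\end{equation}
closed by $d=\dz(u)=u-\sat(u)$ and $v=Fd$. Here $q\in\Q$ is a constant random parameter, $u\in\mathbb R^{n_u}$ has saturation levels $\bar u_k$, $v\in\mathbb R^{n_v}$ is the anti-windup signal, and $F$ is a stable filter. For constant $F$, this is the closed loop of \cite{FDTZS}. Put $\sigma=u-d$, and let $G(\lambda,q)$ be the transfer matrix of \eqref{eq:loop} from $(d,v,w)$ to $(\sigma,z)$.

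\begin{assumption}\label{as:smooth}
Each $A_{cl}(q)$ is Hurwitz. There are $L,L'\ge1$ such that, for all $q\in\Q$ and $\re\lambda\ge0$,
\[
\Big\|\Big(\lambda\frac{d}{d\lambda}\Big)^kG\Big\|\le L,\qquad
\Big\|\frac{d^kG}{d\xi^k}\Big\|\le L',\qquad k=0,1,2,\qquad\text{where }\xi=\frac1{1+\lambda}.
\]
\end{assumption}

The constant $L$ is invariant under changes of time scale, whereas $L'$ reflects the bandwidth. We call the loop \emph{$\kappa$-weighted}, with $\kappa\in(0,1]$, if its performance output has the form $z=(z_0,\kappa d,\kappa v)$. This plays the role of the control weight in regular $\mathcal H_\infty$ problems.

A \emph{design} is a triple $\theta=(\gamma^2,U,X)$ with $\gamma>0$, $U$ diagonal and $X$ stable. When $U>0$, it represents the filter $F=XU^{-1}$. Remove the deadzone and set $d=Ue$, $v=Xe$, with $e$ a free input. Let $(\cA,\cB,\cC,\cD)$ be a Hurwitz realization of the resulting map $(e,w)\mapsto(\sigma,z)$. Fix $s\in(0,\infty]$, and put $c_k=\bar u_k^2/s^2$ and $\bar c=\sum_kc_k$. For real $\mu$, consider the conditions $Q=Q^T>0$ and
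\begin{equation}\label{eq:lmi}
\He\begin{bmatrix}
\cA Q&\cB_e+Y^T&\cB_w&0\\
\cC_\sigma Q&\cD_{\sigma e}+\frac\mu2I&\cD_{\sigma w}&0\\
0&0&-\frac{1-\mu}2I&0\\
\cC_zQ&\cD_{ze}&\cD_{zw}&-\frac{\gamma^2}2I
\end{bmatrix}<0,\qquad
\begin{bmatrix}Q&Y_{[k]}^T\\Y_{[k]}&c_k\end{bmatrix}\ge0,\quad k=1,\dots,n_u .
\end{equation}
For constant $X$ and $\mu=0$, these are the synthesis conditions of \cite{FDTZS}, which rest on the generalized sector condition \cite{Gomes}. Appending the filter states to the loop, \cite[Theorem 2]{Hu06} gives the following.

\begin{proposition}\label{prop:gain}
If $U>0$ and \eqref{eq:lmi} is feasible with $\mu\ge0$ for the cascade of $X$ and \eqref{eq:loop}, then the saturated loop with $F=XU^{-1}$ is well posed and locally exponentially stable. From the zero state, $\|z\|_2\le\gamma\|w\|_2$ whenever $\|w\|_2\le s$.
\end{proposition}

Put $P=Q^{-1}$ and $K=YP$, evaluate the first inequality in \eqref{eq:lmi} at $(Px,e,w,\cdot)$, and maximize over the last component. This shows that \eqref{eq:lmi} is equivalent to
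\begin{equation}\label{eq:diss}
2x^TP\big(\cA x+\cB(e,w)\big)+2e^T(\sigma+Kx)+\frac{|z|^2}{\gamma^2}-|w|^2+\mu|(e,w)|^2<0,
\qquad (K_{[k]}x)^2\le c_k\,x^TPx,
\end{equation}
for all $(x,e,w)\ne0$ and all $k$.

To compare filters of different orders, we need a version of \eqref{eq:diss} without a state. We say that $\theta$ satisfies $\mathrm I(\mu)$ if there is a stable, strictly proper filter $\varphi=\Phi(e,w)$ such that, from the zero state and for all inputs, all $T$ and all $k$,
\begin{equation}\label{eq:iqc}
J_T+\frac{\varphi_k(T)^2}{c_k}\le0,\qquad
J_T:=\int_0^T\Big(2e^T(\sigma+\varphi)+\frac{|z|^2}{\gamma^2}-|w|^2+\mu|(e,w)|^2\Big)dt .
\end{equation}
For $s=\infty$ we take $\Phi=0$ and omit the terminal term.

\begin{lemma}\label{lem:real}
If \eqref{eq:lmi} is feasible for one Hurwitz realization, then $\mathrm I(\mu)$ holds. If $\mathrm I(\mu)$ holds, then \eqref{eq:lmi} is feasible for every Hurwitz realization and every $\mu'<\mu$.
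\end{lemma}

\begin{proof}
For the first claim, integrate \eqref{eq:diss} with $\varphi=Kx$.

For the second, join the given realization to a Hurwitz realization of $\Phi$ and restrict to the reachable subspace. This gives a controllable Hurwitz system with state $\hat x$ and output $\varphi=\hat K\hat x$. The projection $S$ onto the given state space satisfies $S\hat\cA=\cA S$, $S\hat\cB=\cB$ and $\hat\cC=\cC S$.

Let $V(\hat x)$ be the infimum of $-J_T$ over all $T$ and all inputs that steer $0$ to $\hat x$. Shifted to end at time zero and padded with zeros, the inputs form a vector space. On this space $-J_T$ is a nonnegative quadratic form, and the final state is a surjective linear map. Hence $V$ is a nonnegative quadratic form. By \eqref{eq:iqc}, $(\hat K_{[k]}\hat x)^2\le c_kV(\hat x)$. Concatenating inputs and differentiating shows that $V$ satisfies the nonstrict version of \eqref{eq:diss}. Adding a small multiple of a strict quadratic Lyapunov function of $\hat\cA$ gives \eqref{eq:diss} with $\mu'$, and hence a solution $(\hat Q,\hat Y)$ of \eqref{eq:lmi}.

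Now put $Q=S\hat QS^T$ and $Y=\hat YS^T$. By congruence, the second condition in \eqref{eq:lmi} holds for the given realization, and the matrix in the first is at most $\mathrm{diag}(0,-tI)$ for some $t>0$. Adding to $Q$ a small multiple of the solution of $\He(\cA Q_0)=-I$ makes $Q$ positive definite and the first inequality strict.
\end{proof}

Define the \emph{margin} $\mg(\theta;q)$ as the supremum of those $\mu$ for which \eqref{eq:lmi} is feasible. By Lemma~\ref{lem:real}, it does not depend on the realization, and it is also the supremum of those $\mu$ for which $\mathrm I(\mu)$ holds. It is finite, since \eqref{eq:lmi} forces $\mu<1$, while $\mathrm I(\mu)$ holds with $\Phi=0$ for very negative $\mu$.

The margin is concave in $\theta$. Indeed, by stacking state spaces, any two filters can be realized with the same state and output matrices. Then $\cA$ and $\cC$ do not depend on the design, and \eqref{eq:lmi} is jointly affine in the design, $Q$, $Y$ and $\mu$.

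\subsection{Averaging of certificates}

The next lemma is the source of the exponent $1/2$. Only the mean and the \emph{square} of the plant perturbation appear in its hypothesis.

\begin{lemma}\label{lem:avg}
Let $G$ be $\kappa$-weighted with $\|G\|_\infty\le L$. Let $\mu\in(0,1]$, $\Gamma\ge1$ and $\gamma^2+\mu\le\Gamma^2$. Let $\tau$ be a random variable with finitely many values. For each value, let $G_\tau$ be stable and $\kappa$-weighted, and let $(\gamma^2,U,X_\tau)$ satisfy $\mathrm I(\mu)$ for $G_\tau$, with each $c_k$ replaced by $a_\tau c_k$. Suppose that $a_\tau>0$, $\E a_\tau\le1$ and
\begin{equation}\label{eq:close}
\max\big\{\|\E G_\tau-G\|_\infty,\ \E\|G_\tau-G\|_\infty^2\big\}\le\epsilon_0:=\frac{\mu\kappa^2}{15\Gamma^2}.
\end{equation}
If $\tilde X$ is stable and $\|\tilde X-\E X_\tau\|_\infty\le\mu/(8L)$, then $(\gamma^2+2\mu,U,\tilde X)$ satisfies $\mathrm I(\mu/2)$ for $G$.
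\end{lemma}

\begin{proof}
Apply the same input $(e,w)$ to all systems. Let $(\sigma,z)$ be the output of $G$ with the filter $\tilde X$, let bars denote means over $\tau$, and put $\mathcal V=\E\|v_\tau-\bar v\|_T^2$. Because of the weights,
\begin{equation}\label{eq:jensen}
\E\|z_\tau\|_T^2\ge\|\bar z\|_T^2+\kappa^2\mathcal V,\qquad
\|\bar z\|_T^2\ge\kappa^2\|(d,\bar v)\|_T^2 .
\end{equation}
Since $v_\tau-\bar v$ has mean zero, the difference $\Delta=(\sigma,z)-(\bar\sigma,\bar z)$ equals
\[
(G-\E G_\tau)(d,\bar v,w)-\E\big[(G_\tau-G)(0,v_\tau-\bar v,0)\big]+G\big(0,(\tilde X-\E X_\tau)e,0\big).
\]
Causality and the Cauchy--Schwarz inequality give $\|\Delta\|_T^2\le3\big(\epsilon_0^2\|(d,\bar v,w)\|_T^2+\epsilon_0\mathcal V+\mu^2\|e\|_T^2/64\big)$. Hence, by \eqref{eq:jensen},
\[
\frac5\mu\|\Delta\|_T^2\le\frac\mu{\Gamma^4}\|\bar z\|_T^2+\frac\mu2\|w\|_T^2+\frac{\kappa^2}{\gamma^2}\mathcal V+\frac\mu4\|e\|_T^2 .
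\]
By Young's inequality,
\[
2\int_0^Te^T\sigma\,dt+\frac{\|z\|_T^2}{\gamma^2+2\mu}
\le2\int_0^Te^T\bar\sigma\,dt+\frac{\|\bar z\|_T^2}{\gamma^2+\mu}+\frac\mu4\|e\|_T^2+\frac5\mu\|\Delta\|_T^2 .
\]
Since $(\gamma^2+\mu)^{-1}+\mu\Gamma^{-4}\le\gamma^{-2}$, the last two inequalities and \eqref{eq:jensen} bound the left side by
\[
\E\Big[2\int_0^Te^T\sigma_\tau\,dt+\frac{\|z_\tau\|_T^2}{\gamma^2}\Big]+\frac\mu2\|(e,w)\|_T^2 .
\]
Take $\varphi=\E\varphi_\tau$. Then $\varphi_k(T)^2\le\E a_\tau\cdot\E[\varphi_{\tau,k}(T)^2/a_\tau]$, and the claim follows by averaging \eqref{eq:iqc}.
\end{proof}

\section{Anti-windup compensator design}\label{sec:design}

\subsection{Reduction to a fixed filter bank}

Given $\mu\in(0,1]$ and $\Gamma\ge1$, and with $C_0$ a large absolute constant, put
\begin{equation}\label{eq:param}
h=\frac{\kappa\sqrt\mu}{10L\Gamma},\qquad
\alpha=\frac{h^2}{L'+\bar c},\qquad
\ell=7\ln\frac1\alpha+C_0,\qquad
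p_k=\ee^{kh/\ell}.
\end{equation}
The \emph{lag bank} is the space $\cX$ of filters
\[
X_\infty+\sum_{|k|\le\lceil\ell^2/h\rceil}\frac{X_k}{\lambda+p_k}
\]
with real $n_v\times n_u$ coefficients. Its size is $m=2\lceil\ell^2/h\rceil+1$. The \emph{Laguerre bank} is the space $\cX$ of real matrix polynomials in $\zeta$ of degree at most $m=\lceil C_0L'\Gamma/(\kappa\sqrt\mu)\rceil$. A filter in either bank has order at most $mn_u$.

\begin{theorem}[Order reduction]\label{thm:order}
Let the loop be $\kappa$-weighted and satisfy Assumption~\ref{as:smooth}. Let $\cX$ be the lag bank or, if $s=\infty$, either bank. For every stable $X$ there is $\tilde X\in\cX$ such that, for all $q\in\Q$, all diagonal $U$ and all $\gamma>0$ with $\gamma^2+\mu\le\Gamma^2$,
\[
\mg(\gamma^2,U,X;q)\ge2\mu\quad\Longrightarrow\quad
\mg(\gamma^2+2\mu,U,\tilde X;q)\ge\mu/2\quad\text{and}\quad\|U\|,\|\tilde X\|_\infty\le2\alpha^{-2}.
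\]
\end{theorem}

No bound on the order, the poles or the norm of $X$ is assumed.

\begin{proof}
Fix $q,U,\gamma$ satisfying the premise, and let $(P,K)$ satisfy \eqref{eq:diss} with $3\mu/2$ in place of $\mu$. Note that $|Kx|^2\le\bar c\,x^*Px$, that $h\le1/10$, and that $\alpha\bar c\le h^2\le\mu$. The filter $\tilde X$ constructed below depends only on $X$ and on the bank.

\emph{Step 1: an a priori bound.} Let $\re\lambda\ge\alpha/2$, let $e$ be a complex unit vector, and put $r=|(Ue,X(\lambda)e)|$. Evaluate the Hermitian extension of \eqref{eq:diss} at $w=0$ and $x=(\lambda I-\cA)^{-1}\cB_ee$. With $V=x^*Px$, this gives
\[
\frac{\kappa^2r^2}{\Gamma^2}\le2Lr+2\sqrt{\bar cV}-2V\re\lambda\le2Lr+\frac{\bar c}{\alpha}\le 2Lr+\alpha^{-2}.
\]
Thus $r\le2L\Gamma^2/\kappa^2+\Gamma/(\kappa\alpha)\le\alpha^{-2}$. So $\|U\|\le\alpha^{-2}$, and $\|X(\lambda)\|\le\alpha^{-2}$ on $\re\lambda\ge\alpha/2$. By Cauchy's estimate, $\|X'(\lambda)\|\le2\alpha^{-3}$ on $\re\lambda\ge\alpha$.

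\emph{Step 2: very low and very high frequencies.} The function $\psi(\lambda)=\alpha+\lambda/(1+\alpha\lambda)$ maps the closed right half-plane into $\re\lambda\ge\alpha$. By Step 1, $f=X\circ\psi$ satisfies, on the closed right half-plane,
\begin{equation}\label{eq:ends}
\|f(\lambda)\|\le\alpha^{-2},\qquad
\|f(\lambda)-f(0)\|\le2\alpha^{-3}|\lambda|,\qquad
\|f(\lambda)-f(\infty)\|\le2\alpha^{-5}/|\lambda| .
\end{equation}
The cascade of $f$ and $G\circ\psi$ has a Hurwitz realization with state $\hat x$, defined by
\[
\dot{\hat x}=(\cA-\alpha I)x+\cB(e,w),\qquad x=\hat x+\alpha\dot{\hat x},\qquad(\sigma,z)=\cC x+\cD(e,w).
\]
Along its solutions,
\begin{align*}
\tfrac d{dt}\,\hat x^TP\hat x&\le2x^TP\big(\cA x+\cB(e,w)\big)-2\alpha\,\dot{\hat x}^TP\dot{\hat x},\\
2e^TK\hat x&\le2e^TKx+2\alpha\,\dot{\hat x}^TP\dot{\hat x}+\tfrac12\alpha\bar c\,|e|^2 .
\end{align*}
Add these inequalities, use \eqref{eq:diss} and integrate. Then $(\gamma^2,U,f)$ satisfies $\mathrm I(\mu)$ for $G\circ\psi$, with $\varphi=K\hat x$.

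The map $\psi$ is the composition of $1/\lambda\mapsto1/\lambda+\alpha$ and $\lambda\mapsto\lambda+\alpha$. Each of these moves $\xi=1/(1+\lambda)$ by at most $\alpha$. Hence
\begin{equation}\label{eq:psi}
\|G\circ\psi-G\|_\infty\le2\alpha L'\le2h^2 .
\end{equation}

\emph{Step 3: a random time scale.} Let $\tau$ be Gaussian with mean $h^2/2$ and variance $h^2$, so that $\E\ee^{-\tau}=1$. Put $G_\tau(\lambda)=G(\psi(\ee^\tau\lambda))$, $X_\tau(\lambda)=f(\ee^\tau\lambda)$ and $\bar f=\E X_\tau$. Slowing time by the factor $\ee^\tau$ multiplies the integral in \eqref{eq:iqc} by $\ee^\tau$ and preserves the terminal value of $\varphi$. So $(\gamma^2,U,X_\tau)$ satisfies $\mathrm I(\mu)$ for $G_\tau$ with $a_\tau=\ee^{-\tau}$. By \eqref{eq:psi} and Taylor's formula in $\tau$,
\[
\|\E G_\tau-G\|_\infty\le2h^2+L\big(\E\tau+\tfrac12\E\tau^2\big),\qquad
\E\|G_\tau-G\|_\infty^2\le8h^4+2L^2\E\tau^2 .
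\]
Both bounds are at most $4L^2h^2<\epsilon_0$.

To apply Lemma~\ref{lem:avg}, replace $\ee^{-\tau}$ by its conditional mean on a fine finite partition of the line. This preserves $\E\ee^{-\tau}=1$ and changes $\tau$ arbitrarily little in mean square. Both $G_\tau$ and $X_\tau$ are Lipschitz in $\tau$ for the $\mathcal H_\infty$ norm. Since $\alpha<\mu/(8L)$, it therefore suffices to find $\tilde X\in\cX$ with $\|\tilde X-\bar f\|_\infty\le\alpha$.

\emph{Step 4: approximation in the lag bank.} Let $\phi$ be the density of $\tau$. Then $\bar f(\ee^y)=\int\phi(y'-y)f(\ee^{y'})\,dy'$, where the integral may be taken along any horizontal line with $|\im y'|\le\pi/2$. This formula is entire in $y$. Moreover, $|\phi(\tau-\ii\vartheta)|\le\ee^2\phi(\tau)$ for $|\vartheta|\le2h$. Hence $\bar f$ extends analytically to the sector $|\arg t|\le\pi/2+2h$, and the bounds \eqref{eq:ends} hold there for $\bar f$ up to an absolute factor. On this sector,
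\[
g(t):=\bar f(t)-f(\infty)-\frac{f(0)-f(\infty)}{1+t}\qquad\text{satisfies}\qquad
\|g(t)\|\le C\alpha^{-5}\min\{|t|,|t|^{-1}\}.
\]
Let $\mathcal K$ be the positively oriented boundary of the sector. Put
\[
\Pi(\lambda)=\prod_{|k|\le\lceil\ell^2/h\rceil}\frac{p_k-\lambda}{p_k+\lambda},\qquad
\tilde g(\lambda)=\frac1{2\pi\ii}\int_{\mathcal K}\frac{\Pi(t)-\Pi(\lambda)}{t-\lambda}\,\frac{g(t)}{\Pi(t)}\,dt .
\]
The divided difference is a linear combination of the functions $1/(\lambda+p_k)$. By conjugate symmetry, $\tilde g\in\cX$. For imaginary $\lambda\neq0$, Cauchy's formula gives
\begin{equation}\label{eq:error}
g(\lambda)-\tilde g(\lambda)=\frac1{2\pi\ii}\int_{\mathcal K}\frac{\Pi(\lambda)}{\Pi(t)}\,\frac{g(t)}{t-\lambda}\,dt,
\end{equation}
where $|\Pi(\lambda)|=1$ and $|t-\lambda|\ge|t|\sin2h$. For $t\in\mathcal K$,
\[
\Big|\frac{p_k+t}{p_k-t}\Big|^2=\frac{1-b_k}{1+b_k}\le\ee^{-2b_k},\qquad
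b_k=\frac{\sin2h}{\cosh(\ln|t|-kh/\ell)} .
\]
If $\big|\ln|t|\big|\le\ell$, at least $0.9\,\ell/h$ indices satisfy $\big|\ln|t|-kh/\ell\big|\le1$. Each of them has $b_k\ge1.2h$, so $|\Pi(t)|^{-1}\le\ee^{-\ell}$. On the rest of $\mathcal K$ we use $|\Pi(t)|^{-1}\le1$ and the decay of $g$. Then \eqref{eq:error} and \eqref{eq:param} give
\[
\|g-\tilde g\|_\infty\le C\alpha^{-5}h^{-1}\ee^{-\ell}\le\alpha .
\]
Since $p_0=1$, the filter $\tilde X=\bar f-g+\tilde g$ belongs to $\cX$. This proves the theorem for the lag bank.

\emph{Step 5: the Laguerre bank.} Let $s=\infty$. Then $K=0$, and Step 1 gives $\|X\|_\infty\le\alpha^{-2}$. By \eqref{eq:diss}, the Hermitian form of the integrand of $J_T$ is nonpositive at every frequency. Conversely, this property implies $\mathrm I(\mu)$: truncate the inputs at $T$ and use Parseval's identity. The property is preserved when $\zeta$ is replaced by $\ee^{\ii\tau}\zeta$ in both $G$ and $X$. Call the results $G_\tau$ and $X_\tau$. They have complex coefficients, and the proof of Lemma~\ref{lem:avg} applies with real parts of inner products.

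Let $\tau$ have a Jackson density \cite{DeVore}, that is, an even trigonometric polynomial density on $[-\pi,\pi]$ of degree at most $m$ with $\E\tau^2\le C/m^2$. Then $\tilde X=\E X_\tau$ belongs to $\cX$. Both quantities in \eqref{eq:close} are at most $L'^2\E\tau^2<\epsilon_0$. Approximating $\tau$ by a finitely valued variable completes the proof.
\end{proof}

\subsection{Probabilistic synthesis}

Call a design \emph{robust} if $U>0$ and $\mg(\theta;q)>0$ for all $q\in\Q$. Let $\gamma_\star$ be the infimum of $\gamma$ over robust designs of all orders. Let $\gamma_{\star,R}$ be the same infimum under the constraint $\|(U,X)\|_\infty\le R$.

\begin{assumption}\label{as:slater}
There are $\mu_0\in(0,1]$ and a design $\theta_0=(\gamma_0^2,U_0,X_0)$ with $\gamma_0\ge1$, $U_0\ge\mu_0I$ and $\mg(\theta_0;q)\ge\mu_0$ for all $q\in\Q$.
\end{assumption}

Both assumptions hold if $\Q$ is compact, the matrices in \eqref{eq:loop} are continuous in $q$, and some robust design exists. Indeed, \eqref{eq:lmi} forces $A_{cl}(q)$ to be Hurwitz, and the margin is lower semicontinuous in $q$.

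Given $\eta\in(0,1]$, put $\mu=\eta\mu_0/(12\gamma_0^2)$ and $\Gamma^2=\gamma_0^2+1$. We consider two cases.
\begin{itemize}
\item[(a)] The loop is $\kappa$-weighted. The benchmark is $\gamma_\star$.
\item[(b)] The loop is arbitrary, $R\ge1$, $\|(U_0,X_0)\|_\infty\le R$ and $\gamma_{\star,R}\ge1$. The benchmark is $\gamma_{\star,R}$, which we then also denote by $\gamma_\star$. The bank is defined with $\kappa=\sqrt\mu/R$, and with $L$ and $L'$ increased by one.
\end{itemize}
Draw independent samples $q^{(1)},\dots,q^{(N)}$ and solve
\begin{equation}\label{eq:swc}
\begin{aligned}
\hat\theta=\arg\min_\theta\ \ &\gamma^2+\nu\|\theta\|^2\\
\text{s.t. }\ &\gamma^2\ge\mu,\quad U\ge\mu I,\quad X\in\cX,\qquad\mg(\theta;q^{(i)})\ge\mu/4,\quad i=1,\dots,N .
\end{aligned}
\end{equation}
The second term in the cost makes the solution unique. It is defined by
\[
\|\theta\|^2=\gamma^4+\|U\|_F^2+\int_{-\infty}^\infty\frac{\|X(\ii\omega)\|_F^2}{\pi(1+\omega^2)}\,d\omega,\qquad
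\nu=\frac{\eta}{4\Gamma^4+32n_u\alpha^{-4}} .
\]
As in \cite{Biannic}, realize the bank with fixed state and output matrices. The sampled constraint $i$ is then the closure of the LMI \eqref{eq:lmi}, with its own certificate $(Q_i,Y_i)$. So \eqref{eq:swc} is an SwC program of the type in \cite{FDTZS}, with
\[
n_\theta=1+n_u+(m+1)n_un_v
\]
design variables.

\begin{theorem}[Probabilistic dynamic anti-windup synthesis]\label{thm:swc}
Let Assumptions~\ref{as:smooth} and~\ref{as:slater} hold, in case (a) or (b). Use the lag bank or, if $s=\infty$, either bank. Let $\epsilon,\delta\in(0,1)$ and $N\ge(2/\epsilon)(n_\theta+\ln(1/\delta))$. For every multisample, \eqref{eq:swc} has a unique solution, and
\[
\hat\gamma^2\le\gamma_\star^2+\eta .
\]
The filter $\hat F=\hat X\hat U^{-1}$ has order at most $mn_u$. With confidence at least $1-\delta$, it satisfies the conclusions of Proposition~\ref{prop:gain}, with gain $\hat\gamma$, for all $q$ outside a set of probability at most $\epsilon$.

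The lag bank has size
\[
m=O\Big(\eta^{-1/2}\ln^2\frac{1+L'+\bar c}\eta\Big)\ \text{ in case (a)},\qquad
m=O\Big(\eta^{-1}\ln^2\frac{1+L'+\bar c}\eta\Big)\ \text{ in case (b)},
\]
with constants depending only on $L$, $\gamma_0$, $\mu_0$ and on $\kappa$ or $R$, respectively. The Laguerre bank has size $O(\eta^{-1/2})$ and $O(\eta^{-1})$, with $L'$ in place of $L$ in the constants.
\end{theorem}

\begin{proof}
Choose a benchmark design $\theta_1$ with $\gamma_1^2\le\min\{\gamma_\star^2+\eta/4,\gamma_0^2\}$. Put $a=\eta/(4\gamma_0^2)$ and $\theta=(1-a)\theta_1+a\theta_0$. Its level satisfies $\gamma^2\le\min\{\gamma_\star^2+\eta/2,\gamma_0^2\}$, and $U\ge3\mu I$. By concavity, $\mg(\theta;q)\ge a\mu_0=3\mu$ for all $q$.

In case (b), append $(\kappa d,\kappa v)$ to $z$. Since $\gamma\ge1$, this increases $J_T$ by at most $\kappa^2R^2\|e\|_T^2=\mu\|e\|_T^2$. The margin therefore remains at least $2\mu$.

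In both cases Theorem~\ref{thm:order} gives $\tilde\theta=(\gamma^2+2\mu,U,\tilde X)$ with $\tilde X\in\cX$ and margin at least $\mu/2$ for every $q$. Removing the appended outputs cannot decrease the margin. The norm bounds in Theorem~\ref{thm:order} give $\nu\|\tilde\theta\|^2\le\eta/4$.

On the finite-dimensional design space, $\mg(\cdot\,;q)$ is finite and concave for $\gamma^2>0$, hence continuous. So the constraints in \eqref{eq:swc} are closed and convex, and $\tilde\theta$ is an interior feasible point for every multisample. The cost is coercive and strictly convex. Thus $\hat\theta$ exists and is unique, and
\[
\hat\gamma^2\le\gamma_\star^2+\eta/2+2\mu+\eta/4\le\gamma_\star^2+\eta .
\]
Add one epigraph variable and apply Propositions~\ref{prop:scenario} and~\ref{prop:gain}. The bounds on $m$ follow from the definitions of the banks.
\end{proof}

\begin{remark}
The inequality $\gamma_\star^2\ge\hat\gamma^2-\eta$ holds for every multisample. The program thus also gives a deterministic limit on the benchmark, valid for filters of all orders at once.
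\end{remark}

\section{Worst-case examples}\label{sec:examples}

We now show that the exponents in Theorem~\ref{thm:swc} are caused neither by the choice of bank nor by the scenario method. Let $\mathrm{gain}(F,q)$ be the true gain of the saturated loop, that is, the supremum of $\|z\|_2/\|w\|_2$ over nonzero $w\in\mathcal L_2$ with $\|w\|_2\le s$. We say that $F$ \emph{fails} at $q$ if $\mathrm{gain}(F,q)^2>\gamma_\star^2+\eta$. No certificate is required of $F$.

\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute constants $c_*,C_1>0$ with the following property. For all sufficiently small $\eta$, consider
\begin{itemize}
\item case (a), with $\kappa=1$, $n_v=1$, $s\in[C_1\eta^{-2},\infty]$ and $n_*=c_*\eta^{-1/2}$; or
\item case (b), with $R=3$, a suitable $n_v=O(\ln^3(1/\eta))$, $s=\infty$ and $n_*=c_*/(\eta\ln(1/\eta))$.
\end{itemize}
There is a finite collection of uncertainty sets, made of loops \eqref{eq:loop} of order at most two with $n_u=1$ and $\bar u_1=1$, and satisfying Assumptions~\ref{as:smooth} and~\ref{as:slater} with absolute constants, such that:
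\begin{itemize}
\item[(i)] on one of these sets, every stable filter of order less than $n_*$ fails at some $q$;
\item[(ii)] for every $\epsilon\le1/8$ and every rule, possibly randomized, that maps $N\le n_*/\epsilon$ sampled loops to a stable filter, there is a distribution on one of these sets for which, with probability greater than $1/4$, the returned filter fails on a set of probability greater than $\epsilon$.
\end{itemize}
\end{theorem}

The proof occupies the next three subsections.

\subsection{A resonance of uncertain frequency and sign}

In all the examples $u=w$, the output $z$ depends only on $(d,v)$, and $v$ reaches $z$ through an unsaturated path. Thus $z=Z_qd$ with $d=\dz(w)$, for a stable $Z_q$ that is affine in $F$. With $U=1$, $X=F$, $\Phi=0$ and $\mu=0$,
\[
J_T\le-\|w-e\|_T^2-\big(1-\|Z_q\|_\infty^2/\gamma^2\big)\|e\|_T^2 .
\]
Hence every $\gamma>\|Z_q\|_\infty$ has positive margin. For $F=0$ we shall have $\|Z_q\|_\infty^2\le2$, so Assumption~\ref{as:slater} holds with $\gamma_0=2$ and $\mu_0=1/5$.

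Write $\omega=\tan(\vartheta/2)$ with $\vartheta\in(0,\pi)$, so that $\zeta=\ee^{-\ii\vartheta}$ at $\lambda=\ii\omega$. For a large integer $M$, take the nodes $\vartheta_j=2\pi j/M$ that lie in $[\pi/3,2\pi/3]$, with frequencies $\omega_j$. There are $n\ge M/6-1$ of them. Put
\[
W_j(\lambda)=\frac{\omega_j\lambda}{\lambda^2+\omega_j\lambda+\omega_j^2},\qquad\text{so that}\qquad
W_j(\ii\omega)=\frac1{1+\ii y},\quad y=\frac\omega{\omega_j}-\frac{\omega_j}\omega .
\]
Since $d\ln\omega/d\vartheta\ge1$, we have $|y|\ge2|\vartheta-\vartheta_j|$. The $W_j$ lie in a fixed compact family of stable systems, which will give Assumption~\ref{as:smooth}.

For each node and each sign $\chi=\pm1$ we shall define a loop $(j,\chi)$. We also use an \emph{idle} loop, obtained by setting the first output to zero. Each sign pattern $(\chi_j)$ defines an uncertainty set, consisting of the idle loop and the $n$ loops $(j,\chi_j)$.

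The Fej\'er kernel $k_M(\vartheta)=\sin^2(M\vartheta/2)/(M\sin(\vartheta/2))^2$ has degree $M-1$. Its translates by the $M$ multiples of $2\pi/M$ sum to one. For $b>0$, the filter
\[
F_0=b\,\zeta^M\sum_j\chi_j\big(k_M(\vartheta-\vartheta_j)+k_M(\vartheta+\vartheta_j)\big)
\]
is a real polynomial in $\zeta$ of degree less than $2M$. It satisfies $|F_0|\le b$ and $F_0(\ii\omega_j)=\chi_jb$. Thus $\chi_j\re F_0$ has a maximum at $\vartheta_j$, and Bernstein's inequality gives
\begin{equation}\label{eq:peak}
\chi_j\re F_0\ge b\big(1-2M^2(\vartheta-\vartheta_j)^2\big)\ge b\big(1-M^2y^2/2\big).
\end{equation}

In each case we shall find $\beta\ge0$, independent of the sign pattern, such that
\begin{equation}\label{eq:sign}
F\text{ fails at }(j,\chi_j)\text{ whenever }\chi_j\re F_{[1]}(\beta+\ii\omega_j)\le0 .
\end{equation}
This implies the theorem, as follows.

For (i), take $\chi_j=(-1)^j$. If $F$ never fails, then $\re F_{[1]}(\beta+\ii\omega)$ changes sign at least $n-1$ times. Its numerator is a polynomial in $\omega$ whose degree is at most twice the order of $F$. So the order is at least $(n-1)/2$.

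For (ii), we use the argument of \cite{EHKV}. Choose the signs independently and uniformly. Give probability $8\epsilon/n$ to each loop $(j,\chi_j)$, and the rest to the idle loop. Let $p\le8\epsilon$ be the total probability of the loops $(j,\chi_j)$ at which the returned filter fails. If node $j$ was not sampled, then $\chi_j$ is independent of that filter, which fails there with probability at least $1/2$ by \eqref{eq:sign}. For $N\le n/(32\epsilon)$, this gives
\[
\E p\ge4\epsilon(1-8\epsilon/n)^N\ge3\epsilon .
\]
Hence $\Pr\{p>\epsilon\}\ge2/7$, and the same holds for some fixed sign pattern.

\subsection{Weighted loops}

Take $M=\lfloor(4\eta)^{-1/2}\rfloor$ and $b=1/(2M^2)$, so that $\eta\le b/2$. The loop $(j,\chi)$ has output
\[
z=\big(W_j(d-\chi v),\ d,\ v\big).
\]
For $F=F_0$ and $q=(j,\chi_j)$, \eqref{eq:peak} gives
\[
|Z_q(\ii\omega)|^2\le\frac{(1-b)^2+y^2/2}{1+y^2}+1+b^2\le2-\tfrac32b .
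\]
The idle loop obeys the same final bound. So $\gamma_\star^2+\eta\le2-b$.

To prove \eqref{eq:sign}, suppose that $\mathrm{gain}(F,q)^2\le2-b$ at $q=(j,\chi)$. We use this bound only for $\|w\|_2\le s_0:=C_1\eta^{-2}$. Put $t_0=(bs_0/40)^2$. If $d$ is supported in an interval of length $t_0$ and $\|d\|_2=s_0-\sqrt{t_0}$, then $w=d+\sign d$ satisfies $\dz(w)=d$ and $\|w\|_2\le s_0$. By linearity of $Z_q$,
\[
\|Z_qd\|_2\le\frac{\sqrt{2-b}}{1-b/40}\,\|d\|_2
\]
for every real or complex $d$ with such a support.

Take $\beta=b/C$ with $C$ so large that $|W_j(\beta+\ii\omega_j)|^2\ge1-b/2$ for all $j$. Split the signal $\ee^{(\beta+\ii\omega_j)t}$, $t\le0$, into pieces of length $t_0$. Their norms decrease geometrically with ratio $\ee^{-\beta t_0}$, which is at most $b/40$ if $C_1$ is large. Summing the responses gives
\[
|Z_q(\beta+\ii\omega_j)|^2\le(2-b)(1-b/40)^{-4}\le2-\tfrac34b .
\]
If $\chi\re F(\beta+\ii\omega_j)\le0$, the left side is at least $1+|W_j(\beta+\ii\omega_j)|^2\ge2-b/2$, a contradiction. This proves \eqref{eq:sign} in case (a).

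\subsection{Unweighted loops}

Now $s=\infty$ and $v=(v_0,v')$, with $v_0$ scalar. The loop $(j,\chi)$ has output
\[
z=\big(W_j\big(d-\chi v_0-(1-W_j)\,l_j^Tv'\big),\ d\big),
\]
where the vectors $l_j$ are chosen below. Taking $w=d+\sign d$, with $d$ compactly supported and of large amplitude, shows that $\mathrm{gain}(F,q)\ge\|Z_q\|_\infty$. In particular $\gamma_{\star,R}\ge1$. Also $|Z_q(\ii\omega_j)|^2=1+|1-\chi F_{[1]}(\ii\omega_j)|^2$. So \eqref{eq:sign} holds with $\beta=0$, provided that $\gamma_{\star,R}^2+\eta<2$. We use the extra channel $v'$ to obtain this with almost $1/\eta$ nodes.

On the region $|y|\le1$, the angle $\vartheta$ is at distance at least $1/2$ from $0$ and $\pi$, and $|y|\le C_2|\vartheta-\vartheta_j|$ for an absolute $C_2\ge1$. Put $r=1/(96C_2M)$. Let $S_j$ be the odd periodic function equal to $1$ on $(0,\vartheta_j)$ and to $-1$ on $(\vartheta_j,\pi)$. For a suitable $D=O(M)$, its Fej\'er mean $\sum_{k\le D}a_{jk}\sin k\vartheta$ is within $1/4$ of $S_j$ at distance $r$ or more from the jumps. This mean is bounded by one, and $|a_{jk}|\le3/k$.

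Put $H=\sum_{k\le D}1/k$ and $\rho=1/(120H)$, and define vectors of length $D$ by
\[
F'_k=-\frac{\zeta^k}{\sqrt{kH}},\qquad l_{jk}=\frac{a_{jk}}{120}\sqrt{\frac kH}.
\]
On the imaginary axis $|F'|=1$, and $\im(l_j^TF')$ is $\rho$ times the Fej\'er mean. Also $|l_j|\le1/40$. This is an analytic version of the embedding of thresholds with inverse logarithmic margin \cite{Forster}.

We reduce the dimension by the Johnson--Lindenstrauss lemma \cite{JL}: any $n'$ vectors of norm at most one can be mapped linearly to dimension $O(t^{-2}\ln n')$, changing all inner products by at most $t$. Apply it with $t=\rho/8$ to the $l_j$ and to the real and imaginary parts of $F'$ at $8D$ equispaced angles. By Bernstein's inequality, a trigonometric polynomial of degree $D$ is bounded by twice its maximum modulus on this grid. Keep the same names for the images, which have dimension $O(\ln^3M)$, and put $f_j=l_j^TF'$. Then $\|F'\|_\infty\le2$, $|l_j|\le1/20$, $|f_j|\le1/10$ and $|\im f_j|\le2\rho$. Moreover,
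\begin{equation}\label{eq:step}
y\,\im f_j\le-\rho|y|/2\qquad\text{if }|y|\le1\text{ and }|\vartheta-\vartheta_j|\ge r .
\end{equation}

Take $b=\rho/(6M)$ and $F=(F_0,F')$. With $U=1$, this design respects the bound $R=3$. For $q=(j,\chi_j)$,
\[
|Z_q(\ii\omega)|^2=1+\frac{\Lambda}{1+y^2},\qquad
\Lambda=\Big|1-\chi_jF_0-\frac{\ii y}{1+\ii y}f_j\Big|^2 .
\]
For $|y|\ge1$, we have $\Lambda/(1+y^2)\le(1.1+b)^2/2\le1-b/2$. For $|y|\le1$, expanding the square gives
\[
\Lambda\le1+2b^2+\frac{y^2}4+\Big[-2\chi_j\re F_0+\frac{2y\,\im f_j}{1+y^2}\Big].
\]
If $|\vartheta-\vartheta_j|\le1/(2M)$, then \eqref{eq:peak} and \eqref{eq:step} bound the bracket by $-b+4\rho C_2r=-3b/4$. Otherwise $|y|\ge1/M$, and \eqref{eq:step} bounds it by $2b-\rho/(2M)=-b$. In both situations $\Lambda\le(1-b/2)(1+y^2)$.

Therefore $\gamma_{\star,R}^2\le2-b/2$. Since $b\ge1/(CM\ln M)$, we can take $M$ of order $1/(\eta\ln(1/\eta))$ with $\eta\le b/4$. This proves \eqref{eq:sign} in case (b), and completes the proof of Theorem~\ref{thm:lower}.\hfill$\square$

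\begin{remark}
The lower bound in case (a) transfers to any fixed finite $s$ by speeding up the loops by the factor $(C_1\eta^{-2}/s)^2$. This preserves $L$, $\kappa$, $\gamma_0$ and $\mu_0$, and makes $L'$ polynomial in $1/\eta$. On the resulting loops, Theorem~\ref{thm:swc} still matches the lower bound up to a factor $O(\ln^2(1/\eta))$.
\end{remark}

\begin{remark}
If $L$ may grow and $\kappa$ may shrink, a fixed order loses an unbounded factor. Take $s=\infty$, $\chi_j=(-1)^j$, a small $\varrho>0$, and
\[
z=\Big(\frac{\varrho\,\omega_j\lambda}{\lambda^2+\varrho\,\omega_j\lambda+\omega_j^2}(d-\chi_jv),\ \varrho d,\ \varrho v\Big).
\]
With $b=1$, \eqref{eq:peak} gives $|1-\chi_jF_0|^2\le M^2y^2$, so $\gamma_\star^2\le(M^2+2)\varrho^2$. Any stable filter of order less than $(n-1)/2$ has $\chi_j\re F(\ii\omega_j)\le0$ for some $j$, and hence true gain at least one on that loop.
\end{remark}

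\section{Conclusions}

Under uncertainty, the order needed by an anti-windup filter is governed by the required accuracy and by the smoothness of the frequency responses. The plant order does not bound it. For uniformly smooth, strictly feasible, weighted loops, the worst-case order and sample size grow as $\eta^{-1/2}$, up to constants for global gains. The upper bound extends to regional gains at the cost of logarithmic factors, and it is attained by one SwC program. Without weights, and against designs of bounded norm, the exponent is one. Letting $\eta\to0$ in Theorem~\ref{thm:lower} shows that no finite distribution-free sample size attains the exact global optimum.

The benchmark throughout is the $\mathcal L_2$ certificate of \cite{FDTZS}, with a common diagonal multiplier. We do not bound its distance from the best true gain. The constants have not been optimized or tested numerically. It remains open whether the exponents improve when a finite $s$ and the bandwidth constant $L'$ are both held fixed.

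\end{document}
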